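\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MCI}{\mathrm{MCI}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Consistency in Feature Importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature importance scores are used to explain single predictions and whole populations, and to explain models as well as the data behind them. Harel, Obolski and Gilad-Bachrach showed that agreement between these uses contradicts the properties of two standard scores, MCI and SHAP. Their two-feature examples leave open whether agreement can be reached approximately, on data without duplicated features, or by scoring groups of features.

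This paper measures how much must be given up. With $n$ features and interactions of order $k$, the best factor by which an average of local scores can approximate MCI is exactly the reciprocal of the largest possible atom of $n-1$ fair bits that are $(k-1)$-wise independent. For fixed $k$ this factor is $\Theta(n^{\lfloor (k-1)/2\rfloor})$, and it rises to $\Theta(n^{k-1})$ if the Elimination property is kept. Our main result concerns models and data. We construct nearly independent features and two classifiers that disagree with probability $e^{-\Omega(n)}$, yet are explained very differently by every efficient score that disregards the features not involved in a change of the model. The explanations remain exponentially unstable when scores are assigned to overlapping groups of up to $\Omega(n)$ features. Both orders are optimal, and each assumption on the score is needed.
\end{abstract}

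\section{Introduction}

A \emph{feature importance} score divides the credit for an outcome among the input features. Many scores first give a value to each set of features and then summarize these values. SHAP~\cite{shap} summarizes by a weighted mean of marginal contributions, and MCI~\cite{mci} by their maximum.

Harel, Obolski and Gilad-Bachrach~\cite{harel} asked whether a score can be coherent across its uses. They required that a global score be the average of the local scores, and that a perfect model receive the same scores as the data. They proved that the first requirement contradicts the properties of MCI, because a maximum is not linear. They also proved that the second contradicts the properties of SHAP, because a perfect model can ignore either copy of a duplicated feature.

These proofs do not say how serious the contradictions are. MCI might be close to an average of local scores when features interact only a few at a time. The second contradiction might disappear once duplicates are removed, or once dependent features are scored together. We show that the first hope is justified for pairwise interactions and no further (Table~\ref{tab:price}), and that the second fails for a broad class of scores.

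\begin{table}[h]
\centering
\caption{The best factor by which a local-global consistent score approximates MCI on $n$ features.}
\label{tab:price}
\medskip
\begin{tabular}{|c|c|c|}
\hline
\textbf{Interaction order} & \textbf{Any score} & \textbf{Scores satisfying Elimination}\\ \hline
$1$ & $1$ & $1$\\ \hline
$2$ & $2$ & $n$\\ \hline
$3$ & $n$ (for even $n$) & $\Theta(n^2)$\\ \hline
fixed $k$ & $\Theta(n^{\lfloor (k-1)/2\rfloor})$ & $\Theta(n^{k-1})$\\ \hline
\end{tabular}
\end{table}

Most earlier work concerns the choice between being true to the model and true to the data~\cite{chen}. Slack et al.~\cite{slack} manipulated SHAP by changing a model away from the data. Closest to our work, Miroshnikov et al.~\cite{miro} proved that marginal game values can be unbounded in the norm of the data, and that scoring independent groups of features restores stability. Yeh et al.~\cite{yeh} and Taufiq et al.~\cite{taufiq} gained robustness by changing the value function and the axioms it satisfies. Lin et al.~\cite{lin} bounded the effect of model perturbations on removal-based scores. Karakulev and Singh~\cite{karakulev} obtained sharp bounds for conditional global scores, which may credit features that the model ignores. Caraker et al.~\cite{caraker} proved an impossibility for rankings of collinear features. These results address particular value functions or strongly dependent features. Our data-model bound holds under weak dependence, for scores and groupings that may be designed with full knowledge of the distribution.

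Section~\ref{sec:framework} fixes notation. Section~\ref{sec:lg} treats the local-global relation and Section~\ref{sec:dm} the data-model relation. Each states the expected properties, gives a theorem with a sketch, and discusses it. Complete proofs are in the Appendix.

We make two contributions. (1) For every interaction order, we determine exactly how well a local-global consistent score can approximate MCI, and we find the order of the further cost of Elimination. (2) We construct, from an error-correcting code, nearly independent features on which data-model consistency fails exponentially, for individual features and for groups alike.

\section{Framework}
\label{sec:framework}

Let $F$ be a set of $n\ge2$ features. A \textbf{value function} is a map $\nu:2^F\to\mathbb{R}$ with $\nu(\emptyset)=0$. Each individual $x$ has a local value function $\nu(x)$. As in~\cite{harel}, the global value function is $\E[\nu(x)]$ and is assumed to be monotone. For $S\subseteq F\setminus\{f\}$, put $\partial_f\nu(S)=\nu(S\cup\{f\})-\nu(S)$. Then
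\[
\MCI(\nu,f)=\max_S\partial_f\nu(S),\qquad
\mathrm{Banzhaf}(\nu,f)=2^{1-n}\sum_S\partial_f\nu(S).
\]
The \textbf{order} of a set function is its degree as a multilinear polynomial in the indicators $\one[f\in S]$. Functions of order at most $k$ are also called $k$-additive~\cite{grabisch}. We write $\mathcal V_k$ for the monotone value functions of order at most $k$.

For the data-model relation, the input $x\in\{\pm1\}^F$ has distribution $\mu$, and $\E$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm under $\mu$. We write $x^f$ for $x$ with feature $f$ flipped, and $x^T$ when all features of $T$ are flipped. A \textbf{model} is a function $M:\{\pm1\}^F\to\mathbb{R}$. It \emph{ignores} $f$ if $M(x)=M(x^f)$ for all $x$.

Let $\mathcal G$ be a family of nonempty, possibly overlapping, subsets of $F$, called \emph{groups}. A \textbf{local score} assigns to each model $M$ and group $G$ a function $\varphi_G(M):\{\pm1\}^F\to\mathbb{R}$. Its value at $x$ is the importance of $G$ for the prediction $M(x)$. When the groups are the single features, we write $\varphi_f$. Both $\mathcal G$ and $\varphi$ may depend on $\mu$ in any way.

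\section{The Local-Global relation}
\label{sec:lg}

MCI is the smallest score that satisfies the Marginal Contribution and Elimination properties~\cite{mci}, which are recalled in Appendix~\ref{app:mci}. It is not an average of local scores, so we ask how much larger such an average has to be.

\subsection{Expected properties}

\begin{property}[Local-Global Consistency]
\label{p:lg}
A global score $\varphi$ is \emph{Local-Global Consistent} if there is a function $\varphi_{\rm loc}$ such that
\[
\varphi(\E[\nu(x)],f)=\E[\varphi_{\rm loc}(\nu(x),f)]
\]
for every $f$ and every finite weighted population with $\E[\nu(x)]\in\mathcal V_k$.
\end{property}

Property~\ref{p:lg} combines the Value Consistency and Importance Consistency of~\cite{harel}. Our lower bounds use it only when all the local value functions are in $\mathcal V_k$ as well.

\begin{property}[$\alpha$-Minimalism]
\label{p:min}
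For all $\nu\in\mathcal V_k$ and all $f$,
\[
\MCI(\nu,f)\le\varphi(\nu,f)\le\alpha\,\MCI(\nu,f).
\]
\end{property}

The first theorem of~\cite{harel} rules out $\alpha=1$.

\subsection{The size of the local-global inconsistency}

A random subset of an $m$-element set is \emph{$t$-wise uniform} if any $t$ of its membership indicators are independent fair bits. Let $1/\Lambda(m,t)$ be the largest probability with which such a set can be empty. This quantity was studied in probability theory by Benjamini et al.~\cite{bgp} and Peled et al.~\cite{pyy}. For fixed $t$, classical bounds give $\Lambda(m,t)=\Theta(m^{\lfloor t/2\rfloor})$ (Lemma~\ref{l:atom}).

\begin{theorem}
\label{t:lg}
Let $1\le k\le n$ and $\Lambda=\Lambda(n-1,k-1)$.
\begin{enumerate}
\item Over populations with all $\nu(x)\in\mathcal V_k$, the largest ratio $\E[\MCI(\nu(x),f)]\,/\,\MCI(\E[\nu(x)],f)$ is exactly $\Lambda$.
\item The least $\alpha$ for which Properties~\ref{p:lg} and~\ref{p:min} can hold together is exactly $\Lambda$. It is attained by $\Lambda\cdot\mathrm{Banzhaf}$.
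\item Suppose that the score must satisfy both properties on every subset of the features, together with Marginal Contribution and Elimination. Then the least $\alpha$ satisfies
\[
\sum_{j<k}\binom{n-1}{j}\;\le\;\alpha\;\le\;\sum_{j<k}2^j\binom{n-1}{j},
\]
and it equals $n$ when $k=2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The functions $\partial_f\nu$ are the nonnegative set functions of order at most $k-1$, and a consistent score acts additively on them. Averaging one of them over all translations of the cube gives a constant. So $\alpha$ is at least the ratio of its maximum to its mean, and by linear programming duality the worst ratio is $\Lambda$. With Elimination, splitting on whether one feature is present gives Pascal's recursion. The full proof is in Appendix~\ref{app:lg}.
\end{proof}

\subsection{Discussion of the local-global relation}

The gap arises because different individuals attain their maximal contribution in different contexts. Suppose that one person needs both $f$ and $g$ to reach value $1$, while for another either feature suffices. The MCI of $f$ is $1$ for each of them and $1/2$ for the pair. Theorem~\ref{t:lg} shows that with pairwise interactions nothing worse can happen, however many features there are.

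This case is a common one. For an additive model $h_0+\sum_f h_f(x_f)$, the reduction in squared loss,
\[
(y-h_0)^2-\Big(y-h_0-\sum_{f\in S}h_f(x_f)\Big)^2,
\]
has order at most two. Whenever its average is monotone, twice the Banzhaf value is a consistent score within a factor of two of MCI. From order three on, no guarantee independent of $n$ exists.

\section{The Data-Model relation}
\label{sec:dm}

Trained models are rarely perfect. For a model to teach us about the data, a small prediction error has to imply a small error in the explanation.

\subsection{Expected properties}

\begin{property}[Robust Data-Model Consistency]
\label{p:robust}
A local score is \emph{$K$-consistent} if for every target $y=h(x)$ and every model $M$,
\[
\sum_{G\in\mathcal G}\E\,|\varphi_G(M)-\varphi_G(h)|\le K\,\|M-h\|.
\]
\end{property}

The exact Data-Model Consistency of~\cite{harel} identifies the scores of the data with $\varphi_G(h)$, and is the case $\|M-h\|=0$ of this inequality.

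\begin{property}[Efficiency]
\label{p:eff}
For every $M$, the function $\sum_G\varphi_G(M)-M$ is constant.
\end{property}

\begin{property}[Dummy]
\label{p:dummy}
If $M-M'$ ignores every feature of $G$, then $\varphi_G(M)=\varphi_G(M')$.
\end{property}

\begin{property}[Dummy Invariance]
\label{p:inv}
If $M-M'$ ignores $f$, then $\varphi_G(M)-\varphi_G(M')$ ignores $f$ for every $G$.
\end{property}

Suppose that a lender adds to its model a term that does not involve age. Property~\ref{p:dummy} says that the importance of age stays the same. Property~\ref{p:inv} says that two applicants who differ only in age see the same change in their explanations. The two properties are analogues of Young's marginality~\cite{young} and of the null-player-out property~\cite{derks}. For a linear score, Property~\ref{p:dummy} is the Dummy Feature property of~\cite{harel}.

Both properties follow from a two-step construction whose value function respects ignored features and whose second step is local-global consistent (Appendix~\ref{app:two}). In particular, Properties~\ref{p:eff}--\ref{p:inv} hold for Shapley, weighted Shapley and Owen values. The value function may use a baseline, any background distribution, or the generalized functional ANOVA~\cite{hooker}.

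\subsection{The size of the data-model inconsistency}

We require the data to be close to independent in four senses at once.

\begin{definition}
A distribution $\mu$ on $\{\pm1\}^F$ is \emph{$(\eta,C)$-weakly dependent} if:
\begin{enumerate}
\item[(W1)] $\mu(x^f)\le(1+\eta)\mu(x)$ for all $x$ and $f$;
\item[(W2)] any set of at most $n/C$ features consists of independent fair signs;
\item[(W3)] the features are functions of independent random signs, each feature depends on at most $C$ signs, and each sign affects at most $C$ features;
\item[(W4)] $\Var(M)\le C\sum_f\E[\Var(M\mid x_{F\setminus\{f\}})]$ for every model $M$.
\end{enumerate}
\end{definition}

By (W1), the support is full and no feature can be predicted much better than by chance from all the others. Condition (W4) is the Efron--Stein inequality of independent features, up to a constant. It excludes duplicated information that is spread over many features.

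\begin{theorem}
\label{t:dm}
For every $\eta\in(0,1]$ there are $c,C>0$ such that, for all large $n$, there are an $(\eta,C)$-weakly dependent distribution $\mu$ and a set $B$ with $\mu(B)\le e^{-cn}$ for which the following holds. Let $\mathcal G$ be any family of groups of size at most $s$, and let $\varphi$ be any local score with Properties~\ref{p:eff}--\ref{p:inv}. Then for every model $M$,
\begin{equation}
\label{eq:main}
\sum_{G\in\mathcal G}\E\,|\varphi_G(M+\one_B)-\varphi_G(M)|\;\ge\;\frac{1-2e^{-cn}}{(1+\eta/2)^s-1}.
\end{equation}
Moreover, if $s\le cn/2$, then:
\begin{enumerate}
\item $\varphi$ is not $K$-consistent on $\mu$ for any $K<\frac12e^{cn/4}$;
\item $\varphi$ violates exact Data-Model Consistency on $\mu$ conditioned on the complement of $B$.
\end{enumerate}
\end{theorem}

For example, take $\eta=0.04$ and $s=1$. Given all the others, each feature is a coin with probabilities between $49\%$ and $51\%$. Take any $0/1$ target and two classifiers that equal it outside $B$, one answering $0$ on $B$ and the other $1$. Both have exponentially small error. For large $n$, their explanations are more than $49$ apart in expected $\ell_1$ distance. So at least one is far from the explanation of the data, however that is defined.

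For SHAP, Property~\ref{p:inv} need not be assumed. The theorem holds for every linear value function that reads only the features in the coalition, provided that SHAP is efficient and gives zero to ignored features (Lemma~\ref{l:shap}).

\begin{proof}[Proof sketch]
We build $\mu$ so that the sets of features whose parity is biased form a linear code in which no nonempty set contains another. Add one of these parities to a model. By Property~\ref{p:inv}, the scores change by combinations of that parity and its sub-parities, and the proper nonconstant sub-parities have mean zero. Efficiency then fixes a certain weighted mean of the change, whatever the score is. We choose $B$ to be rare under $\mu$ and typical under the uniform distribution, with $\one_B$ a combination of these parities. The weighted mean for $\one_B$ is then close to $-1$, while (W1) bounds the weights. The full proof is in Appendix~\ref{app:dm}.
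\end{proof}

\subsection{Discussion of the data-model relation}

The orders in Theorem~\ref{t:dm} cannot be improved. Under (W1) every input has probability at least $(2+\eta)^{-n}$, so distinct classifiers cannot disagree less often than that. A single group of size $n$, with the score $M-\E M$, satisfies all the properties with $K=1$. The next proposition shows that the exponential order of $K$ is also right, and that no assumption can be dropped.

\begin{proposition}
\label{prop:tight}
On every $(\eta,C)$-weakly dependent distribution, some score for single features has Properties~\ref{p:eff}--\ref{p:inv} and $K\le n(1+\eta)^{n/2}$. One can achieve $K=O(n)$ if any one of the three properties is dropped, or if Properties~\ref{p:dummy} and~\ref{p:inv} are required only for $M'=0$.
\end{proposition}

Theorem~\ref{t:dm} assumes more about the score than the second theorem of~\cite{harel}, and it needs far less dependence in the data. Proposition~\ref{prop:tight} shows that this exchange is necessary. It also shows that the cause of the inconsistency is different. With duplicated features, Efficiency and Dummy already conflict with consistency. Here they do not, and the conflict comes from Dummy Invariance, which a score inherits from the two-step process.

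The theorem also limits the remedy of grouping~\cite{miro}. Each feature in our example shares randomness with only a bounded number of others. One might therefore expect that scoring neighborhoods would restore stability. In fact no family of groups of size $o(n)$ does.

\section{Conclusion}

We measured the two inconsistencies of~\cite{harel}. The local-global one costs a factor of two for pairwise interactions and a polynomial factor for any fixed order. The data-model one is exponential even for nearly independent features, and it survives grouping.

Both are worst-case statements. In particular, the set $B$ is defined by interactions among many features, and the constant $c$ is small. It remains open which restricted classes of models, such as shallow trees, admit stable scores with Properties~\ref{p:eff}--\ref{p:inv} on all weakly dependent data.

\appendix

\section{Additional Properties}

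\subsection{MCI properties}
\label{app:mci}

Consider a score defined for value functions on every feature set $F'\subseteq F$. The following properties are from~\cite{mci}.

\begin{property}[Marginal Contribution]
If $\nu$ is defined on $F'$, then $\varphi(\nu,f)\ge\partial_f\nu(F'\setminus\{f\})$.
\end{property}

\begin{property}[Elimination]
If $\nu'$ is the restriction of $\nu$ to a smaller feature set containing $f$, then $\varphi(\nu',f)\le\varphi(\nu,f)$.
\end{property}

\subsection{Properties of two-step scores}
\label{app:two}

Let $\nu^M(x,S)$ be the value that a two-step score gives to $S$ when explaining $M$ at $x$. See~\cite{gevaert} for a general account of such scores. We consider two conditions:
\begin{enumerate}
\item[(V1)] $\nu^M(x,S)$ depends on $x$ only through $x_S$;
\item[(V2)] if $M-M'$ ignores $f$, then $\partial_f\nu^M(x)=\partial_f\nu^{M'}(x)$.
\end{enumerate}
When $\nu^M$ is linear in $M$, (V2) says that an ignored feature never changes a value.

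\begin{lemma}
Assume (V1) and (V2). Let $\varphi_{\rm loc}$ be as in Property~\ref{p:lg} with $k=n$, and suppose that $\varphi_{\rm loc}(\nu,f)=0$ whenever $\partial_f\nu=0$. Then $\varphi_f(M)(x)=\varphi_{\rm loc}(\nu^M(x),f)$ has Properties~\ref{p:dummy} and~\ref{p:inv}.
\end{lemma}

\begin{proof}
Take value functions $\nu_1,\nu_2$ and $\lambda\in[0,1]$, and let $w(S)=D|S|$. Compare the population $\nu_1,\nu_2,w$ with weights $\lambda/2,(1-\lambda)/2,1/2$ to the population $\lambda\nu_1+(1-\lambda)\nu_2,\,w$ with equal weights. They have the same global value function, which is monotone for large $D$. Hence $\varphi_{\rm loc}$ is affine. It vanishes at $0$, so it is linear.

Let $M-M'$ ignore $f$, and put $\omega=\nu^M-\nu^{M'}$. By (V2), $\partial_f\omega=0$, which gives Property~\ref{p:dummy}. Also $\omega(x,S)=\omega(x,S\setminus\{f\})$, which does not depend on $x_f$ by (V1). This gives Property~\ref{p:inv}.
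\end{proof}

Let $V_A$ be the space of functions of $x_A$, and let $\chi_A(x)=\prod_{f\in A}x_f$. For a group $G$, put
\[
Q_G\psi(x)=\psi(x)-2^{-|G|}\sum_{T\subseteq G}\psi(x^T).
\]
Then $Q_G\chi_A=\chi_A$ if $A$ meets $G$, and $Q_G\chi_A=0$ otherwise. The proof of Theorem~\ref{t:dm} uses Property~\ref{p:inv} only through its consequence
\begin{equation}
\label{eq:weak}
M-M'\in V_A\quad\Longrightarrow\quad Q_G\big(\varphi_G(M)-\varphi_G(M')\big)\in V_A .
\end{equation}

\begin{lemma}
\label{l:shap}
Let $\nu^M$ be linear in $M$ and satisfy (V1). If its SHAP scores vanish on ignored features, then they satisfy Property~\ref{p:dummy} and~\eqref{eq:weak}.
\end{lemma}

\begin{proof}
By linearity, Property~\ref{p:dummy} holds and we may take $M'=0$. The M\"obius coefficients $d_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\nu^M(\cdot,T)$ lie in $V_S$, and $\varphi_f(M)=\sum_{S\ni f}d_S/|S|$. Let $P=\sum_{S\neq\emptyset}d_S/|S|$ be the potential of~\cite{hart}. For every $f$, the function $P-\varphi_f(M)$ ignores $f$. If $M\in V_A$, then $\varphi_g(M)=0$ for all $g\notin A$, so $P\in V_A$. Therefore $Q_{\{f\}}\varphi_f(M)=Q_{\{f\}}P\in V_A$.
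\end{proof}

\section{Inconsistency Proofs}

\subsection{Theorem~\ref{t:lg}}
\label{app:lg}

Let $\mathcal P_t(T)$ be the cone of nonnegative functions on $2^T$ of order at most $t$, and let $\bar p$ be the uniform mean of $p$. The cone is preserved by the translations $p_Z(S)=p(S\triangle Z)$. The facts in the first lemma are known (see~\cite{bgp,pyy}), and we include the argument for completeness.

\begin{lemma}
\label{l:atom}
Let $|T|=m\ge1$ and $0\le t\le m$. Every $p\in\mathcal P_t(T)$ satisfies $\max p\le\Lambda(m,t)\,\bar p$, with equality for some $p\ne0$. Moreover,
\[
\sum_{j\le t/2}\binom mj\le\Lambda(m,t)\le2(2m)^{\lfloor t/2\rfloor}.
\]
Finally, $\Lambda(m,0)=1$, $\Lambda(m,1)=2$, and $\Lambda(m,2)=m+1$ for odd $m\ge3$.
\end{lemma}

\begin{proof}
A distribution $\pi$ is $t$-wise uniform exactly when $\E_\pi p=\bar p$ for all $p$ of order at most $t$. For $p\ge0$ this gives $\bar p\ge\pi(\emptyset)p(\emptyset)$, and translating gives $\max p\le\Lambda(m,t)\bar p$. By linear programming duality,
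\[
\max_\pi\pi(\emptyset)=\min\{\bar p:\ p\in\mathcal P_t(T),\ p(\emptyset)\ge1\}.
\]
A minimizer gives equality.

The lower bound, which is Rao's, follows by taking $p(S)=\big(\sum_{|U|\le t/2}(-1)^{|U\cap S|}\big)^2$. For the upper bound we use the BCH construction~\cite{abi}: if $2b+1\le2^a-1$, there are $2^a-1$ fair bits that are $(2b+1)$-wise independent on a uniform sample space of size $2\cdot2^{ab}$. Take $m<2^a\le2m$ and $b=\lfloor t/2\rfloor$, keep $m$ of the bits, and translate one outcome to $\emptyset$.

The case $t=0$ is immediate. For $t=1$ we have $\pi(\emptyset)\le1/2$, with equality for the uniform distribution on $\{\emptyset,T\}$. For $t=2$ and odd $m$, put mass $1/(m+1)$ on $\emptyset$ and spread the rest evenly over the sets of size $(m+1)/2$. Each element then has probability $1/2$ and each pair has probability $1/4$. This matches the lower bound.
\end{proof}

Fix $f$, and put $t=k-1$. For $T\subseteq F\setminus\{f\}$, $p\in\mathcal P_t(T)$ and $D\ge\max p$, define on $T\cup\{f\}$
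\[
\nu_{p,D}(S)=\one[f\in S]\,p(S\setminus\{f\})+D\,|S\setminus\{f\}|.
\]
This value function is monotone, has order at most $k$, and satisfies $\partial_f\nu_{p,D}=p$. Conversely, $\partial_f\nu\in\mathcal P_t(T)$ for every $\nu\in\mathcal V_k$ on $T\cup\{f\}$.

\begin{lemma}
\label{l:functional}
Suppose that Properties~\ref{p:lg} and~\ref{p:min} hold on $T\cup\{f\}$. Then $\ell_T(p)=\varphi(\nu_{p,D},f)$ does not depend on $D$. It is additive and positively homogeneous, and $\max p\le\ell_T(p)\le\alpha\max p$.
\end{lemma}

\begin{proof}
As observed in~\cite{harel}, populations with one individual give $\varphi_{\rm loc}=\varphi$ on $\mathcal V_k$, so $\varphi$ is affine on this cone. It vanishes at $0$ by Property~\ref{p:min}, so it is additive and positively homogeneous. Increasing $D$ adds a multiple of $|S\setminus\{f\}|$, for which the MCI of $f$ is zero, and hence so is its score. The remaining claims follow from $\nu_{p,D}+\nu_{p',D'}=\nu_{p+p',D+D'}$ and Property~\ref{p:min}.
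\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lg}]
Let $T_0=F\setminus\{f\}$, and let $p^*\in\mathcal P_t(T_0)$ attain equality in Lemma~\ref{l:atom}, scaled to have mean $1$. Every translate $p^*_Z$ has maximum $\Lambda$, and the average of all translates is the constant function $1$.

\emph{Part 1.} Let $p_x=\partial_f\nu(x)$. Then
\[
\E[\max p_x]\le\Lambda\,\E[\bar p_x]\le\Lambda\max\E[p_x].
\]
Equality holds for the uniform population of the value functions $\nu_{p^*_Z,\Lambda}$, $Z\subseteq T_0$.

\emph{Part 2.} Averaging $\ell_{T_0}(p^*_Z)\ge\Lambda$ over $Z$ gives $\alpha\ge\ell_{T_0}(1)\ge\Lambda$. Conversely, $\Lambda\cdot\mathrm{Banzhaf}$ is linear and hence consistent. It satisfies Property~\ref{p:min} because $\max p\le\Lambda\bar p\le\Lambda\max p$.

\emph{Part 3, lower bound.} Call a family of additive maps $\ell_U:\mathcal P_t(U)\to\mathbb{R}$, $U\subseteq T$, \emph{$t$-admissible} if
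\[
\ell_U(p)\ge p(U)\qquad\text{and}\qquad\ell_U(p)\ge\ell_{U'}(p|_{2^{U'}})\quad\text{for }U'\subseteq U.
\]
By Marginal Contribution and Elimination, the family in Lemma~\ref{l:functional} is $t$-admissible. We show by induction on $m=|T|$, for all $t\ge0$ at once, that every $t$-admissible family has $\ell_T(1)\ge\sum_{j\le t}\binom mj$.

If $m=0$ or $t=0$, this follows from the first condition. Otherwise pick $i\in T$, and put $z(S)=\one[i\in S]$. The second condition and the induction hypothesis give
\[
\ell_T(1-z)\ge\ell_{T\setminus\{i\}}(1)\ge\sum_{j\le t}\binom{m-1}{j}.
\]
For $U\subseteq T\setminus\{i\}$ and $q\in\mathcal P_{t-1}(U)$, define $\ell'_U(q)=\ell_{U\cup\{i\}}(zq)$, where $(zq)(S)=z(S)\,q(S\setminus\{i\})$. This family inherits both conditions, so it is $(t-1)$-admissible. Hence
\[
\ell_T(z)=\ell'_{T\setminus\{i\}}(1)\ge\sum_{j\le t-1}\binom{m-1}{j}.
\]
Adding the two inequalities completes the induction. Since $\alpha\ge\ell_{T_0}(1)$, the lower bound follows.

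\emph{Part 3, upper bound.} For $\nu$ on $T\cup\{f\}$ and $p=\partial_f\nu$, set
\[
\varphi(\nu,f)=\sum_{U\subseteq T,\ |U|\le t}\ \sum_{S\subseteq U}p(S).
\]
This score is linear. For $\nu\in\mathcal V_k$, eliminating features removes nonnegative terms, so Elimination holds. Since $p$ has order at most $t$, M\"obius inversion gives, for every $W\subseteq T$,
\[
p(W)=\sum_{U\subseteq W,\ |U|\le t}\ \sum_{S\subseteq U}(-1)^{|U\setminus S|}p(S)\le\varphi(\nu,f).
\]
Thus $\varphi\ge\MCI$, which includes Marginal Contribution. Counting the terms gives the stated bound on $\alpha$. For $k=2$, use instead $\sum_{|S|\le1}p(S)$, which has at most $n$ terms. It dominates $p(W)=p(\emptyset)+\sum_{i\in W}\big(p(\{i\})-p(\emptyset)\big)$.
\end{proof}

\subsection{Theorem~\ref{t:dm}}
\label{app:dm}

The construction combines a low-density parity-check code with parity constraints at the vertices of an expander, as in Tseitin formulas~\cite{urquhart}. The result is an intersecting code in the sense of~\cite{cohen}.

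\paragraph{The code and the graph.}
Define $\rho\in(0,1)$ by $\big(\frac{1+\rho}{1-\rho}\big)^2=1+\eta$, and fix an integer $r\ge48/\rho^2$. We use the following theorem of Gallager~\cite[Chapter 2]{gallager}. There is $\delta>0$, depending on $r$, such that for every large multiple $N$ of $r$, a set $\mathcal N$ of size $N$ has subsets $R_1,\dots,R_J$ with these properties:
\begin{itemize}
\item $J=3N/r$, each $R_j$ has size $r$, and each element lies in three of the sets;
\item every nonempty member of $\mathcal Z=\{Z\subseteq\mathcal N:\ |Z\cap R_j|\text{ is even for all }j\}$ has size at least $\delta N$.
\end{itemize}

Let $d=\lceil2/\delta^2\rceil$. Take $d$ independent random permutations of $\mathcal N$, and join each element to its images, discarding loops and repeated edges. Two given disjoint sets of size at least $\delta N$ have no edge between them with probability at most $(1-\delta)^{d\delta N}\le e^{-2N}$. There are at most $3^N$ such pairs. So we can fix a graph $(\mathcal N,\mathcal E)$, with at most $dN$ edges and degrees at most $2d$, that has an edge between every such pair.

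Given a large $n$, let $N$ be the largest multiple of $r$ with $(d+1)N\le n$. Then $N\ge n/(2d+2)$. Put $c=\rho^2/(32(d+1))$, so that $cn\le\rho^2N/16$.

\paragraph{The distribution.}
There is one feature for each vertex and one for each edge. We add independent fair signs as further features to reach $n$. The edge features $x_e$ and hidden signs $u_1,\dots,u_J$ are independent and fair. Let $\xi_v$, $v\in\mathcal N$, be further independent signs with mean $\rho$, and set
\[
x_v=\xi_v\,a_v(u)\prod_{e\ni v}x_e,\qquad\text{where}\quad a_v(u)=\prod_{j:\,v\in R_j}u_j .
\]
Let $\mu$ be the distribution of $x$, and write $y_v(x)=x_v\prod_{e\ni v}x_e$.

For $Z\subseteq\mathcal N$, let $A(Z)$ consist of $Z$ and the edges with exactly one end in $Z$. Then $\prod_{v\in Z}y_v=\chi_{A(Z)}$. The mean of $\prod_{v\in Z}a_v(u)$ is $1$ if $Z\in\mathcal Z$ and $0$ otherwise. Therefore
\begin{equation}
\label{eq:density}
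2^n\mu(x)=\E_u\prod_{v}\big(1+\rho\,a_v(u)\,y_v(x)\big)=\sum_{Z\in\mathcal Z}\rho^{|Z|}\chi_{A(Z)}(x).
\end{equation}
Let $\mathcal C=\{A(Z):Z\in\mathcal Z\}$. By~\eqref{eq:density}, $\E\chi_A=0$ for all $A\notin\mathcal C$.

\begin{lemma}
\label{l:weak}
The distribution $\mu$ is $(\eta,C)$-weakly dependent, with $C$ depending only on $\eta$.
\end{lemma}

\begin{proof}
Flipping one feature changes at most two of the $y_v$, so the product in~\eqref{eq:density} gives (W1). Nonempty members of $\mathcal C$ have size at least $\delta N$, which gives (W2).

Flipping one of the underlying independent signs $\sigma$ flips a fixed set $T_\sigma$ of at most $r$ features. Each feature lies in at most $2d+4$ of these sets. This gives (W3).

Resampling a sign either flips it or leaves it unchanged. So the Efron--Stein inequality for the underlying signs gives
\[
\Var(M)\le\sum_\sigma\E\big(M(x)-M(x^{T_\sigma})\big)^2 .
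\]
Flip the features of $T_\sigma$ one at a time. By Cauchy--Schwarz and (W1), the term for $\sigma$ is at most $r2^r\sum_{f\in T_\sigma}\E(M(x)-M(x^f))^2$. Finally, the conditional probabilities of $x_f$ lie in $[\frac13,\frac23]$, so
\[
(M(x)-M(x^f))^2\le\tfrac92\Var(M\mid x_{F\setminus\{f\}}).
\]
This proves (W4).
\end{proof}

\begin{lemma}
\label{l:minimal}
No nonempty member of $\mathcal C$ is a proper subset of another member.
\end{lemma}

\begin{proof}
Let $Z,Z'\in\mathcal Z$ be nonempty. If they intersect, so do $A(Z)$ and $A(Z')$. If not, an edge joins them, and it belongs to both $A(Z)$ and $A(Z')$. So any two nonempty members of $\mathcal C$ intersect. The family $\mathcal C$ is closed under symmetric difference. If $\emptyset\ne A'\subsetneq A$ were both in $\mathcal C$, then $A'$ and $A\setminus A'$ would be disjoint nonempty members.
\end{proof}

\paragraph{The rare set.}
Define
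\[
B=\Big\{x:\ \sum_{v}a_v(u)\,y_v(x)<\rho N/2\ \text{ for all }u\in\{\pm1\}^J\Big\},\qquad\beta=2^{-n}|B|.
\]

\begin{lemma}
\label{l:rare}
We have $\mu(B)\le e^{-cn}$ and $\beta\ge1-e^{-cn}$. Moreover, for some real coefficients $b_A$,
\[
\one_B=\beta+\sum_{\emptyset\ne A\in\mathcal C}b_A\chi_A .
\]
\end{lemma}

\begin{proof}
Under $\mu$, the sum for the true hidden vector $u$ equals $\sum_v\xi_v$. Hoeffding's inequality gives $\mu(B)\le e^{-\rho^2N/8}$. Under the uniform distribution, the $y_v$ are independent and fair. Since $J\le\rho^2N/16$, a union bound gives
\[
1-\beta\le2^Je^{-\rho^2N/8}\le e^{-\rho^2N/16}.
\]
The function $\one_B$ depends only on $(y_v)$. It is unchanged when all $y_v$ with $v\in R_j$ are flipped, because this amounts to flipping $u_j$. So its expansion in the monomials $\prod_{v\in Z}y_v$ involves only $Z\in\mathcal Z$. The constant term is its uniform mean $\beta$.
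\end{proof}

The next identity is the center of the proof. Its right side does not depend on the score.

\begin{lemma}
\label{l:identity}
Let $\varphi$ satisfy Properties~\ref{p:eff} and~\ref{p:dummy} and~\eqref{eq:weak}. Let $\Delta_G=\varphi_G(M+\one_B)-\varphi_G(M)$. If $\pi$ is a distribution with $\E_\pi\chi_A=0$ for all $A\notin\mathcal C$, then
\[
\sum_{G\in\mathcal G}\E_\pi[Q_G\Delta_G]=\pi(B)-\beta .
\]
\end{lemma}

\begin{proof}
Pass from $M$ to $M+\one_B$ by adding the terms of Lemma~\ref{l:rare} one at a time. Adding the constant $\beta$ changes no score, by Property~\ref{p:dummy}.

Consider the step that adds $b_A\chi_A$. Let $\psi_G$ be the resulting change in the score of $G$, and let $w_G$ be the coefficient of $\chi_A$ in $\psi_G$. Efficiency gives $\sum_Gw_G=b_A$.

The coefficient of $\chi_A$ in $Q_G\psi_G$ is also $w_G$. Indeed, if $G$ meets $A$, then $Q_G$ preserves this coefficient, and otherwise $\psi_G=0$ by Property~\ref{p:dummy}. By~\eqref{eq:weak}, and since $Q_G$ removes constants, $Q_G\psi_G$ is a combination of the $\chi_{A'}$ with $\emptyset\neq A'\subseteq A$. By Lemma~\ref{l:minimal}, all of these except $\chi_A$ have mean zero under $\pi$. Hence
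\[
\sum_G\E_\pi[Q_G\psi_G]=\sum_Gw_G\,\E_\pi\chi_A=b_A\,\E_\pi\chi_A .
\]
Summing over the steps gives $\E_\pi[\one_B-\beta]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dm}]
Lemmas~\ref{l:weak} and~\ref{l:rare} give the claims about $\mu$ and $B$. Put $\theta=(1+\eta/2)^s$. By (W1),
\[
\Big(\frac{1+(1+\eta)^{-1}}2\Big)^{|G|}\le2^{-|G|}\sum_{T\subseteq G}\frac{\mu(x^T)}{\mu(x)}\le\Big(1+\frac\eta2\Big)^{|G|}.
\]
The product of the two outer terms is at least $1$, so the middle term lies in $[1/\theta,\theta]$. Thus $|Q_G\mu(x)|\le(\theta-1)\mu(x)$. The operator $Q_G$ is symmetric for the counting measure, so
\[
\big|\E[Q_G\Delta_G]\big|=\Big|\sum_x\Delta_G(x)\,Q_G\mu(x)\Big|\le(\theta-1)\,\E|\Delta_G| .
\]
Lemma~\ref{l:identity} with $\pi=\mu$ now gives $(\theta-1)\sum_G\E|\Delta_G|\ge\beta-\mu(B)\ge1-2e^{-cn}$. This is~\eqref{eq:main}.

Let $s\le cn/2$. Then $\theta\le e^{cn/4}$ and $\|\one_B\|\le e^{-cn/2}$, which gives part~1 for large $n$.

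For part~2, the models $M$ and $M+\one_B$ agree outside $B$. Exact consistency on the conditioned distribution would therefore make every $\Delta_G$ vanish outside $B$. Let $\pi$ be the distribution~\eqref{eq:density} with $\rho$ replaced by $1$, keeping the same set $B$. Each $x$ in its support has $\sum_va_v(u)y_v(x)=N$ for some $u$. Flipping at most $s\le N/8$ features lowers this sum by at most $N/2$, so the resulting point is outside $B$. Hence $\pi(B)=0$, and every $Q_G\Delta_G$ vanishes on the support of $\pi$. Lemma~\ref{l:identity} gives $\beta=0$, a contradiction.
\end{proof}

\subsection{Proposition~\ref{prop:tight}}

\begin{proof}
In each case we bound $\sum_f\|\varphi_f(M)-\varphi_f(M')\|$, which dominates the left side of Property~\ref{p:robust}. Let $L_fM=M-\E[M\mid x_{F\setminus\{f\}}]$. This is an orthogonal projection, and (W4) reads $\Var(M)\le C\sum_f\|L_fM\|^2$.

\emph{All three properties.} Use SHAP with a uniform background, the linear map with $\varphi_f(\chi_A)=\chi_A/|A|$ if $f\in A$ and $\varphi_f(\chi_A)=0$ otherwise. It is a contraction in $L^2$ of the uniform distribution. By (W1), $\max\mu/\min\mu\le(1+\eta)^n$, so $K\le n(1+\eta)^{n/2}$.

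\emph{Without Efficiency.} Use $\varphi_f(M)=Q_{\{f\}}M$. By (W1), $K\le n\sqrt{1+\eta}$.

\emph{Without Dummy.} Use $\varphi_f(M)=(M-\E M)/n$, for which $K\le1$.

\emph{Without Dummy Invariance.} We adapt the Laplacian formula of Stern and Tettenhorst~\cite{stern}. By (W4), $L=\sum_fL_f$ has an inverse of norm at most $C$ on functions of mean zero. The scores $\varphi_f(M)=L^{-1}L_fM$ are linear, sum to $M-\E M$, and vanish when $M$ ignores $f$. They have $K\le Cn$.

\emph{With $M'=0$ only.} Let $g(M)=(\|L_fM\|)_{f\in F}$, and write $|\cdot|$ for Euclidean length. Set
\[
\varphi_f(M)=\lambda_f(M)\,(M-\E M),\qquad\lambda_f=g_f^2/|g|^2,
\]
and let $\varphi_f(M)=0$ for constant $M$. This score is efficient. If $M$ ignores $f$, then $\varphi_f(M)=0$ and all the scores ignore $f$. For nonconstant $M$ and $M'$,
\[
\sum_f|\lambda_f-\lambda_f'|\le2\left|\frac g{|g|}-\frac{g'}{|g'|}\right|\le\frac{4|g-g'|}{|g|}\le\frac{4\sqrt n\,\|M-M'\|}{|g|}.
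\]
Since $\|M-\E M\|\le\sqrt C\,|g|$, we obtain
\[
\sum_f\|\varphi_f(M)-\varphi_f(M')\|\le(1+4\sqrt{Cn})\,\|M-M'\|.
\]
If $M'$ is constant, the left side is $\|M-\E M\|\le\|M-M'\|$.
\end{proof}

\end{document}
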